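# On Perturbations for Nonconvex Optimization: Random Bits, Channel Capacity, and Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a fresh Gaussian perturbation at every step escapes saddle points in time polylogarithmic in the dimension $d$. One might expect the same of any light-tailed isotropic perturbation, including a pseudorandom one. We show that this is false, and we determine how much randomness the Gaussian perturbations need. Let the step size be $\eta$, let the gradient be $\ell$-Lipschitz, and draw each perturbation from a fixed pool of $N$ Gaussian vectors. There is a sharp transition at
$$\log N=d\log\frac1{1-\eta\ell},$$
which is the Shannon capacity of the channel that carries a perturbation into the next iterate. Just below capacity, a smooth double-well function can decode and cancel the perturbations, holding the algorithm at its saddle for time $\exp(\tilde\Omega(d))$. Above capacity, the Gaussian rate holds for all smooth functions simultaneously. The transition disappears at perturbation radius $d^{-1/2}$, and this exponent is also sharp. Finally, independent random signs achieve the Gaussian rate, whereas $d^{1/3}$-wise independent signs can be trapped for $\exp(\Omega(d^{1/3}))$ steps.

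## 1 Introduction

Noise is the simplest known remedy for saddle points. Jin, Netrapalli, Ge, Kakade and Jordan (2019) proved that perturbed gradient descent (PGD), which adds Gaussian noise to each gradient, reaches an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-2})$ iterations. The dimension enters only through logarithms.

The noise that algorithms actually receive is discrete. An injected perturbation is usually expanded from a short seed, and the noise of stochastic gradient descent (SGD) comes from selecting one of finitely many examples. In a remark after their theorem on PGD, Jin et al. suggest that this should not matter: what is needed is a light tail and a lower bound on the variance in each direction. Their proof, however, reflects the noise along an unknown eigenvector, and no finitely supported distribution is invariant under all such reflections.

This leads us to ask: *how many fresh random bits does each perturbation need?* We study the ideal pseudorandom generator, which assigns an independent Gaussian vector to each of $N$ seeds. The answer is governed by
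$$\mathsf C:=d\log\frac{1}{1-\eta\ell}.$$
At $\eta=1/(2\ell)$ this is one bit per coordinate per iteration. We prove the following.

- If $\log N$ is below $\mathsf C$ by any fixed fraction, PGD can be trapped at a strict saddle. The objective has only two other stationary points, both global minima.
- If $\log N$ is above $\mathsf C$ by any fixed fraction, PGD attains the Gaussian rate on every smooth objective, including objectives chosen after seeing the pool.
- If the perturbation radius is below $d^{-1/2}$, a pool of size $O(d)$ suffices.
- Independent signs attain the Gaussian rate. An explicit family of highly independent signs, with the same norm and covariance, does not. The two conditions in the remark of Jin et al. are therefore insufficient at their parameter choices.

| Perturbation | Radius | Worst-case iterations |
|---|---|---|
| Fresh Gaussian (Jin et al., 2019) | $\tilde\Theta(\epsilon)$ | $\tilde O(\epsilon^{-2})$ |
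| **Pool, $\log N=(1-\alpha)\mathsf C$** | $\tilde\Theta(\epsilon)$ | $\exp(\tilde\Omega(d))$ |
| **Pool, $\log N=(1+\alpha)\mathsf C$** | $\tilde\Theta(\epsilon)$ | $\tilde O(\epsilon^{-2})$ |
| **Pool, $N\ge cd$** | $\tilde\Theta(d^{-1/2})$ | $\tilde O(\epsilon^{-2})$ |
| **Independent signs** | $\tilde\Theta(\epsilon)$ | $\tilde O(\epsilon^{-2})$ |
| **Certain $d^{1/3}$-wise independent signs** | $\tilde\Theta(\epsilon)$ | $\exp(\Omega(d^{1/3}))$ |

*Table 1: Results for large $d$, fixed $\alpha\in(0,1)$, and $\eta\ell=\tilde\Theta(1)$ bounded away from one. Bold rows are proved here.*

### 1.1 Related work

**Continuous perturbations.** Jin et al. (2017, 2019) introduced the argument that the set of points stuck near a saddle is thin. Fang, Lin and Zhang (2019) extended it to *dispersive* noise, which gives small probability to every set that is thin along a line. A finitely supported law is never dispersive: its entire support has zero width along a generic direction. We know of no earlier polylogarithmic guarantee at these step sizes and radii for a discrete perturbation law.

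**Noise with a variance lower bound.** Pemantle (1990) proved asymptotic avoidance of saddles with decreasing steps; see Qiu et al. (2026) for a recent framework. Ge et al. (2015) and Daneshmand et al. (2018) give finite-time bounds. For isotropic noise, their steps and running times depend polynomially on $d$. Our traps show that a variance lower bound alone cannot support dimension-free steps.

**Failures of escape.** Du et al. (2017) show that unperturbed gradient descent can take exponential time. Ziyin et al. (2022) give failures of SGD with state-dependent noise, and Li and Hu (2026) give a bounded-noise counterexample for subgradient descent. Our objective is smooth, and our noise is additive and identically distributed.

**Information and dynamics.** The trap uses random coding for the Gaussian channel (Shannon, 1959). The positive result draws on channel resolvability (Han and Verdú, 1993) and small-bias sets (Naor and Naor, 1993; Alon and Roichman, 1994). Comparing entropy with volume change is familiar from data-rate theorems in control (Tatikonda and Mitter, 2004) and from self-similar measures (Hochman, 2014). Lindenstrauss and Varjú (2016) use a spectral gap to show that such measures are smooth. Here the dynamics are nonlinear and chosen after the code.

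### 1.2 Organization

Section 2 fixes the setting, and Section 3 explains the threshold informally. Section 4 states the results. Section 5 proves the two sides of the transition, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the norm in $L^2(\mathbb R^d)$. Logarithms are natural. The letter $c$ denotes a sufficiently large absolute constant that may change between occurrences, while $c_0,c_1$ are fixed large absolute constants. Tildes hide polylogarithmic factors. We use $G_s$ for both the law $\mathcal N(0,s^2I)$ and its density.

### 2.2 Perturbed gradient descent

**Assumption A.** The function $f:\mathbb R^d\to\mathbb R$ is bounded below, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

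PGD with perturbation law $\mu$ is the iteration
$$x_{t+1}=\Phi(x_t)-\eta\xi_t,\qquad \Phi(x):=x-\eta\nabla f(x),\qquad \xi_t\overset{\text{iid}}{\sim}\mu .$$
Let $T_\epsilon$ be its first visit to an $\epsilon$-second-order stationary point, and let $\Delta_f=f(x_0)-\inf f$. The radius $r>0$ is the typical size of $\|\xi_t\|$. Throughout, $d\ge2$, $\alpha\in(0,1]$ is a margin parameter, and
$$0<\eta\ell<1,\qquad \ell\ge4\sqrt{\rho\epsilon},\qquad r\sqrt{\eta\ell}\le\epsilon. \tag{1}$$
In particular $\eta r\le\frac14\sqrt{\epsilon/\rho}$ and $\mathsf C\ge\eta\ell d$.

### 2.3 Pools of perturbations

**Definition 2.** A *Gaussian pool of size $N$* consists of independent vectors $w_1,\dots,w_N\sim\mathcal N(0,(r^2/d)I)$, drawn once. The perturbation is $\xi_t=s_tw_{i_t}$, where all the indices $i_t\in[N]$ and signs $s_t\in\{\pm1\}$ are independent and uniform.

Each iteration consumes $\log_2(2N)$ random bits. The signs make the mean exactly zero. The resulting algorithm is also plain SGD on the $2N$ functions $f(x)\pm\langle w_i,x\rangle$.

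## 3 On the Insufficiency of Isotropy

This section is motivation only. Consider a quadratic saddle with one unstable coordinate $y$ and stable coordinates $u$ of curvature $\ell$. With $\lambda=1-\eta\ell$, the vector $u_t$ is a sum of past perturbations with weights proportional to $1,\lambda,\lambda^2,\dots$

Regard the newest perturbation as a signal and the older ones as interference. The signal-to-noise ratio is $(1-\lambda^2)/\lambda^2$, so the capacity is about
$$\frac d2\log\Big(1+\frac{1-\lambda^2}{\lambda^2}\Big)=\mathsf C .$$
Below capacity, the newest index and sign can be read off from $u_t$. They determine the displacement just received by $y$, which is only of order $\eta r/\sqrt d$. A very small modification of the objective can undo it.

The same number has a second meaning: a gradient step shrinks volume by at most a factor $e^{\mathsf C}$. Above capacity, the perturbations spread the law of the iterate faster than any objective can concentrate it. We will show that they must then act like Gaussian noise on most of the probability mass.

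## 4 Main Results

### 4.1 Below capacity

Define
$$\tau=\frac{\alpha\,\eta\ell\,(1-\eta\ell)^2}{100},\qquad \theta=\frac{\tau^6\eta^2\rho r}{c_1}.$$
Neither depends explicitly on $d$. By (1), $\theta\le\tau^6$.

**Theorem 3.** *Consider a Gaussian pool with $\log N\le(1-\alpha)\mathsf C$. There is a function $f$, depending on the pool and satisfying Assumption A, with the following properties. Its only stationary points are a strict saddle at the origin and two global minima. For $x_0=0$ we have $\Delta_f=O(\sqrt{\epsilon^3/\rho})$ and, for every $T\ge1$,*
$$\mathbb P(T_\epsilon\le T)\le c\,T\tau^{-4}\Big(\frac1N+e^{-\theta^2d/c}\Big).$$
*The probability is over the pool and the run.*

With $\ell,\rho,\epsilon$ fixed and the parameter choices of Jin et al. (2019), both $1/\tau$ and $1/\theta$ are polylogarithmic in $d$. The trap then lasts for about $\min\{N,e^{\tilde\Omega(d)}\}$ iterations. The next example has bounded noise with exactly isotropic covariance.

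**Theorem 4.** *Set $\alpha=1$. Let $d\ge\theta^{-4}$ be a power of two, and let $k=\lfloor d^{1/3}\rfloor$. There is an explicit law on $\{\pm r/\sqrt d\}^d$ with uniform, $(2k+1)$-wise independent coordinates, and a function $f$ of the form in Theorem 3, such that $\mathbb P(T_\epsilon\le T)\le cT\tau^{-4}d^{-k}$ from $x_0=0$.*

The cancellation is not specific to a run that starts at a saddle. On an open set of initial points, it can reduce PGD to unperturbed gradient descent on a prescribed function.

**Proposition 5.** *Fix $\ell,\rho,\eta,r$, a margin $\alpha<1$, and a radius $R$. Fix $h:\mathbb R^p\to\mathbb R$ with bounded gradient that satisfies Assumption A with constants $(\ell/2,\rho/2)$. Use a Gaussian pool of size $N=\lfloor e^{(1-\alpha)\mathsf C}\rfloor$.*

*There is $a>0$ such that, for all large $d$, some $f$ depending on the pool satisfies Assumption A and has the following property with probability $1-e^{-ad}$. Let $x_0=(y_0,u_0)\in\mathbb R^p\times\mathbb R^{d-p}$ be any point with $\|u_0\|\le a$, and let $z_t$ be gradient descent on $h$ from $y_0$ with step $\eta$. Then the first $p$ coordinates of $x_t+\eta\xi_{t-1}$ equal $z_t$ for all $1\le t\le e^{ad}$, as long as $\|z_0\|,\dots,\|z_{t-1}\|\le R$.*

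### 4.2 Above capacity

Define the logarithmic factors
$$\iota=c_0\log Q,\qquad \Lambda=\frac{6\iota}{\alpha^2},\qquad\text{where}\quad Q=\frac{d}{\alpha\eta\ell}\cdot\frac{\sqrt{\epsilon/\rho}}{\eta r}.$$
Our positive results assume
$$r\sqrt{\eta\ell}\le\frac{\epsilon}{16000\,\Lambda^2}. \tag{2}$$
Call a law $\mu$ *efficient* if, for every $f$ satisfying Assumption A and every $x_0$,
$$\mathbb E[T_\epsilon]\le c\,\Lambda^4\frac{\Delta_f}{\eta\epsilon^2}.$$
For fixed $\alpha$ and $\eta=\tilde\Theta(1/\ell)$, this is the rate $\tilde O(\ell\Delta_f/\epsilon^2)$ of Gaussian PGD, here in expectation. For $r\ge\epsilon$ and the largest step allowed by (2), it is the SGD rate $\tilde O(\ell\Delta_fr^2/\epsilon^4)$.

We compare $\mu$ with the Gaussian through its *bias*
$$\beta(\mu)=\sup_{\vartheta\in\mathbb R^d}\Big|\mathbb E\,e^{\mathrm i\langle\vartheta,\xi\rangle\sqrt d/r}-e^{-\|\vartheta\|^2/2}\Big|\,\exp\Big(-\tfrac12\eta\ell\,e^{-6\iota/\alpha}\|\vartheta\|^2\Big).$$
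The last factor discounts very high frequencies, at which a discrete law cannot imitate a Gaussian.

**Theorem 6.** *Assume (2). A mean-zero law is efficient whenever*
$$\mathbb E\|\xi\|^2\le2r^2\qquad\text{and}\qquad\beta(\mu)\,e^{\mathsf C/2}\le q:=e^{-(\alpha\mathsf C+\iota)/4}. \tag{3}$$
*A Gaussian pool with $\log N\ge(1+\alpha)\mathsf C+\iota$ satisfies (3) with probability at least $1-2e^{-d}$.*

### 4.3 Independent signs and small perturbations

**Theorem 7.** *Set $\alpha=1$ and assume (2).*

*(a) The uniform law on $\{\pm r/\sqrt d\}^d$ is efficient.*

*(b) Suppose also that $\eta r\sqrt d\le\sqrt{\epsilon/\rho}/(c\Lambda)$. Then a mean-zero law is efficient if $\mathbb E\|\xi\|^2\le2r^2$ and every slab of width $r/(2\sqrt d)$ has probability at most $1/2$. A Gaussian pool with $N\ge cd$ meets these conditions with probability at least $1-2e^{-d}$.*

Substituting into Theorems 3, 6 and 7(b) gives the phase diagram.

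**Corollary 8.** *Fix $\ell,\rho,\epsilon,\eta$ and $a,s>0$. Let $r=d^{-a}$, $N=\lceil e^{sd}\rceil$ and $s^\star=\log\frac1{1-\eta\ell}$. The following hold with probability tending to one as $d\to\infty$.*

- *If $s<s^\star$ and $a<1/2$, some $f$ satisfying Assumption A with $\Delta_f=O(1)$ forces $T_\epsilon\ge\exp(\Omega(d^{1-2a}))$.*
- *If $s>s^\star$ or $a>1/2$, then $\mathbb E[T_\epsilon\mid\text{pool}]=O(\Delta_f\log^4d)$ for every $f$ satisfying Assumption A and every $x_0$.*

## 5 Proofs

### 5.1 Cancelling the perturbations

Put
$$\lambda=(1-\eta\ell)^{1-\alpha/2},\qquad b=(1-\lambda^2)^{-1/2},\qquad\ell'=(1-\lambda)/\eta,\qquad J=\lceil\tau^{-2}\rceil .$$
Since $(1-\eta\ell)(1+\alpha\eta\ell/2)\le\lambda\le\sqrt{1-\eta\ell}$, we have
$$1-\lambda\ge50\tau,\qquad b^2\le\frac1{100\tau},\qquad \frac\ell2\le\ell'\le(1-\tau)\ell. \tag{4}$$

The objective needs a decoder whose derivatives are bounded independently of $d$. Unique decoding will make it exact along the trajectory. List decoding will bound its derivatives everywhere else.

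**Lemma 9 (Smooth Decoder).** *Let $(1-\alpha/4)d+1\le m\le d$ and $\log N\le(1-\alpha)\mathsf C$. Let $g_1,\dots,g_N\sim\mathcal N(0,I_m/m)$ be independent, and let $U_{t+1}=\lambda U_t+s_tg_{i_t}$. There are smooth functions $\phi_1,\dots,\phi_N$ on $\mathbb R^m$, determined by the $g_i$ and vanishing on $\{\|U\|\le1/2\}$, such that:*

*(a) $\sum_i\|\nabla^k\phi_i(U)\|\le c\tau^{-5}$ for all $U$ and $0\le k\le3$.*

*(b) For each $t\ge1$, outside an event of probability $c\tau^{-4}(1/N+e^{-\tau^3d/c})$, we have*
$$\phi_i(U_t)=s_{t-1}\mathbf 1\{i=i_{t-1}\},\qquad\nabla\phi_i(U_t)=0$$
*for all $i$ and all initial values with $\|U_0\|\le\tau/8$.*

*Proof.* Let $\chi$ be smooth and odd, equal to $0$ on $[0,1-2\tau]$ and to $1$ on $[1-\tau,\infty)$. Let $\varphi$ be smooth, equal to $1$ on $[0,1+\tau]$ and to $0$ on $[1+2\tau,\infty)$. Choose both with $k$th derivatives bounded by $c\tau^{-k}$ for $0\le k\le3$. With $\hat g_i=g_i/\|g_i\|$, define
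$$\phi_i(U)=\varphi(\|U\|/b)\,\chi(\langle\hat g_i,U\rangle).$$
The first factor varies only where $\|U\|\ge1$, so $\|\nabla^k\phi_i\|\le c\tau^{-k}$.

Fix $U$ with $\|U\|\le(1+2\tau)b$. The spherical cap bound (Appendix C), with threshold $(1-5\tau)/b$, gives
$$\mathbb P\big(|\langle\hat g_i,U\rangle|\ge1-3\tau\big)\le p_\star:=(\lambda^2+10\tau)^{(m-1)/2}.$$
We have $(m-1)\log\lambda\le-(1-3\alpha/4)\mathsf C$ and $5\tau d/\lambda^2\le\alpha\mathsf C/20$. Hence
$$Np_\star\le e^{-\alpha\mathsf C/5}\le e^{-20\tau d}. \tag{5}$$

For (a), take a $\tau$-net of the ball of radius $(1+2\tau)b$ with at most $\tau^{-2d}$ points. If some $U$ lies in the supports of $J$ of the $\phi_i$, then a net point has correlation at least $1-3\tau$ in absolute value with $J$ of the $\hat g_i$. This has probability at most $\tau^{-2d}(Np_\star)^J\le e^{-d}$. On that event, redefine all $\phi_i$ to be zero. Part (a) now always holds, and we add $e^{-d}$ to the failure probability in (b).

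For (b), condition on the indices and signs, and write
$$U_t=W+V,\qquad W=\sum_{0\le j<\min\{t,J\}}\lambda^js_{t-1-j}\,g_{i_{t-1-j}} .$$
The remainder $V$ is $\lambda^tU_0$ plus a combination of the $g_i$ with total absolute weight at most $\lambda^J/(1-\lambda)\le\tau/16$. Thus $\|V\|\le\tau/4$, except with probability $e^{-m/2}$.

The indices occurring in $W$ are distinct except with probability $J^2/N$. Given that they are distinct, the following all hold except with probability $cJe^{-\tau^3d/c}$.

1. $\|W\|\le(1+\tau/2)b$. Indeed, $W$ is Gaussian with covariance at most $b^2I/m$.
2. For each $i=i_{t-1-j}$ occurring in $W$, the number $\langle\hat g_i,W\rangle$ is within $\tau/2$ of $\lambda^js_{t-1-j}$. Indeed, it equals $\lambda^js_{t-1-j}\|g_i\|$ plus a centered Gaussian of variance at most $b^2/m$.
3. For all other $i$, we have $|\langle\hat g_i,W\rangle|<1-3\tau$. This follows from item 1 and (5), because these $g_i$ are independent of $W$.

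Consequently $\|U_t\|\le(1+\tau)b$ and $s_{t-1}\langle\hat g_{i_{t-1}},U_t\rangle\ge1-\tau$. By (4), all other correlations are at most $1-2\tau$ in absolute value. The cutoffs have the required values and zero derivatives at these arguments. ∎

*Proof of Theorem 3.* If $d<8/\alpha$ the probability bound is trivial, and we take $D=0$ below. Otherwise Lemma 9 applies with $m=d-1$. Write $x=(y,u)\in\mathbb R\times\mathbb R^m$ and
$$-\eta w_i=\kappa\,(a_i,g_i),\qquad\kappa=\eta r\sqrt{m/d}.$$
Then $a_i\sim\mathcal N(0,1/m)$, and the $g_i$ are as in the lemma. Define
$$D(U)=\sum_ia_i\,\mathbf 1\{|a_i|\le\theta\}\,\phi_i(U).$$

Let $\gamma=2\sqrt{\rho\epsilon}$, and let $h$ be the even function with $h(0)=0$ and
$$h''(y)=\min\big\{\gamma,\,-\gamma+\tfrac\rho2(|y|-\gamma/\rho)_+\big\}.$$
Fix a smooth $\psi$ supported in $[-2,2]$ with $\psi(z)=z$ on $[-1,1]$. The objective is
$$f(y,u)=h(y)+\frac{\ell'}2\|u\|^2+F(y,u),\qquad F(y,u)=(\eta^{-1}+\gamma)\,\kappa^2\,\psi(y/\kappa)\,D(u/\kappa).$$

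*Smoothness.* Lemma 9(a) gives $\|\nabla^kF\|\le c\,\eta^{-1}\kappa^{2-k}\theta\tau^{-5}$ for $k\le3$. For $c_1$ large, it follows that
$$\|\nabla^2F\|\le\tau\sqrt{\rho\epsilon},\qquad\|\nabla^3F\|\le\rho/2.$$
Since $\gamma\le\ell/2\le\ell'\le(1-\tau)\ell$, Assumption A holds.

*Stationary points.* The term $F$ vanishes near the origin and outside the slab $|y|\le2\kappa$. On this slab $h(y)=-\gamma y^2/2$. The quadratic part of $f$ therefore has gradient of norm at least $\gamma\|x\|$ there, while $\|\nabla F(x)\|\le\tau\gamma\|x\|$. So the origin is the only stationary point in the slab. Moreover $\partial_y^2f<-\sqrt{\rho\epsilon}$ on the slab, so none of its points is $\epsilon$-second-order stationary.

Outside the slab, the stationary points are $(\pm y^\star,0)$, where $y^\star$ is the unique positive zero of $h'$. Since $f$ is coercive, these are its global minima. By scaling, $\Delta_f=-h(y^\star)=O(\gamma^3/\rho^2)$.

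*Trajectory.* Take $U_0=0$. Suppose that Lemma 9(b) and $|a_{i_{t-1}}|\le\theta$ hold for all $1\le t\le T$. A union bound shows that this fails with at most the probability stated in the theorem. We claim that
$$x_t=\kappa\,(s_{t-1}a_{i_{t-1}},\,U_t),\qquad1\le t\le T.$$
This holds for $t=1$ because $\nabla f(0)=0$. If it holds at time $t$, then $|y_t|\le\kappa$, $\kappa D(U_t)=y_t$ and $\nabla D(U_t)=0$. Therefore
$$\partial_yf(x_t)=-\gamma y_t+(\eta^{-1}+\gamma)y_t=y_t/\eta,\qquad\nabla_uf(x_t)=\ell'u_t .$$
Thus $\Phi(x_t)=(0,\lambda u_t)$, and adding the next perturbation proves the claim at time $t+1$. All these iterates lie in the slab. ∎

### 5.2 Escaping above capacity

Assume (2) and set
$$\mathscr T=\Big\lceil\frac{\Lambda}{\eta\sqrt{\rho\epsilon}}\Big\rceil,\qquad\mathscr S=\frac1{40\eta\rho\mathscr T},\qquad\mathscr G=\frac{\mathscr S}{\eta\mathscr T},\qquad\sigma=\frac{\eta r}{\sqrt d}.$$
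Then $\epsilon/(160\Lambda^2)\le\mathscr G\le\epsilon$. Using (2) and $\eta\ell\mathscr T\ge1$, we obtain
$$\eta\ell r^2\le10^{-4}\mathscr G^2,\qquad\eta^2r^2\mathscr T\le10^{-4}\mathscr S^2. \tag{6}$$
By (1), each of $d$, $1/\alpha$, $1/(\eta\ell)$, $1/(\eta\sqrt{\rho\epsilon})$ and $\mathscr S/\sigma$ is at most $Q$. Taking $c_0$ large, we may assume that each polynomial in $Q,\iota,\mathscr T$ arising below is at most $e^{\iota/8}$.

The first two lemmas adapt the "improve or localize" and thinness arguments of Jin et al. (2019).

**Lemma 10 (Movement Suffices).** *Let $\mu$ have mean zero and $\mathbb E\|\xi\|^2\le2r^2$. Suppose that, for every $f$ satisfying Assumption A and every $x_0$ with $\lambda_{\min}(\nabla^2f(x_0))\le-\sqrt{\rho\epsilon}$,*
$$\mathbb P\Big(\max_{t\le\mathscr T}\|x_t-x_0\|>\mathscr S\Big)\ge\frac13. \tag{7}$$
*Then $\mu$ is efficient.*

*Proof.* Smoothness gives
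$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2+\eta^2\ell r^2 .$$
If $\|\nabla f(x_0)\|>\epsilon$, then by (6) one step lowers $f$ by at least $\eta\mathscr G^2/40$ in expectation.

Suppose instead that (7) applies. By Kolmogorov's maximal inequality and (6), the sums $\eta\sum_{k<t}\xi_k$ with $t\le\mathscr T$ all have norm at most $\mathscr S/2$, except with probability $1/12$. So with probability at least $1/4$, we have $\eta\sum_{t<\mathscr T}\|\nabla f(x_t)\|\ge\mathscr S/2$. Cauchy–Schwarz then gives $\sum_{t<\mathscr T}\|\nabla f(x_t)\|^2\ge\mathscr T\mathscr G^2/4$. These $\mathscr T$ steps therefore lower $f$ by at least $\mathscr T\eta\mathscr G^2/40$ in expectation.

Divide the run into blocks of these two kinds, stopping when a block would start at an $\epsilon$-second-order stationary point. Summing the expected decreases gives $\mathbb E[T_\epsilon]\le40\Delta_f/(\eta\mathscr G^2)$. ∎

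Now fix $f$ and $x_0$ as in Lemma 10. Let $B$ be the closed ball of radius $2\mathscr S$ about $x_0$. The positive definite matrix $M=I-\eta\nabla^2f(x_0)$ has top eigenvalue $A\in[1+\eta\sqrt{\rho\epsilon},\,1+\eta\ell]$, with unit eigenvector $v$. Put
$$n=\lceil\iota/\log A\rceil,\qquad\omega=5\mathscr Se^{-\iota}.$$
Then $n\le3\iota/(\eta\sqrt{\rho\epsilon})<\mathscr T$ and $e^\iota\le A^n\le2e^\iota$.

On $B$ we have $\|\nabla\Phi-M\|\le1/(20\mathscr T)$. Hence any product $\Pi$ of $k\le\mathscr T$ averages of $\nabla\Phi$ over $B$ satisfies
$$\|\Pi-M^k\|\le(e^{1/20}-1)A^k\le0.06A^k. \tag{8}$$
For fixed vectors $\zeta_1,\dots,\zeta_n$, the *stuck region* $\mathcal X$ is the set of $z_0$ for which the sequence $z_{t+1}=\Phi(z_t)+\zeta_{t+1}$ lies in $B$ at all times $0,\dots,n$.

**Lemma 11 (Thinness).** *Every line parallel to $v$ meets $\mathcal X$ in a set of diameter at most $\omega$.*

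*Proof.* Suppose two points of $\mathcal X$ differ by $sv$. By (8), their sequences differ by at least $0.94A^n|s|$ at time $n$. This distance is at most $4\mathscr S$. ∎

A discrete law can lie entirely inside a thin set, so Lemma 11 is not enough. We first show that the iterate is spread out at a very fine scale. Assume (3), let $K$ be the law of $-\eta\xi$, and set
$$\delta=\sigma e^{-3\iota/\alpha},\qquad t_1=\Big\lceil\frac{6\iota}{\alpha^2\eta\ell}\Big\rceil,\qquad t_2=\Big\lceil\frac{\iota}{\alpha\eta\ell}\Big\rceil .$$
Note that $t_1+t_2+n\le\mathscr T$ and $q\le e^{-\alpha\eta\ell d/4}$. Plancherel's identity and the definition of the bias give
$$\|\nu*(K-G_\sigma)*G_s\|_2\le q\,e^{-\mathsf C/2}\|\nu\|_2\qquad\text{for }\nu\in L^2,\ s\ge\sqrt{\eta\ell}\,\delta. \tag{9}$$

**Lemma 12 (Spreading).** *If $\pi_t$ is the law of $x_t$, then $\|\pi_{t_1}*G_\delta\|_2\le3\|G_\sigma\|_2$.*

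*Proof.* For independent $X,X'$ with law $\pi$,
$$\|\pi*G_s\|_2^2=(4\pi s^2)^{-d/2}\,\mathbb E\exp\big(-\|X-X'\|^2/(4s^2)\big).$$
Since $\|\Phi(x)-\Phi(x')\|\ge(1-\eta\ell)\|x-x'\|$, the image law $\Phi_*\pi_t$ satisfies
$$\|(\Phi_*\pi_t)*G_{(1-\eta\ell)\delta}\|_2\le e^{\mathsf C/2}\|\pi_t*G_\delta\|_2 .$$
Write $G_\delta=G_{(1-\eta\ell)\delta}*G_s$, where $s\ge\sqrt{\eta\ell}\,\delta$. In $\pi_{t+1}=(\Phi_*\pi_t)*K$, split $K=G_\sigma+(K-G_\sigma)$. Then (9) gives
$$\|\pi_{t+1}*G_\delta\|_2\le\|G_\sigma\|_2+q\,\|\pi_t*G_\delta\|_2 .$$
The initial value is $(\sigma/\delta)^{d/2}\|G_\sigma\|_2$. We have $q\le1/2$ and $q^{t_1}(\sigma/\delta)^{d/2}\le1$, which proves the lemma. ∎

The next lemma is the main step. It repeatedly lowers a ceiling on the density. Mass that rises above the lowered ceiling is, up to a small error, mass that has received a Gaussian perturbation. By thinness, almost all such mass escapes.

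**Lemma 13 (Escape).** *Condition (3) implies (7).*

*Proof.* For the analysis, introduce independent standard Gaussian vectors $Z_j$ and the auxiliary chain
$$z_0=x_{t_1}+\delta Z_0,\qquad z_{j+1}=\Phi(z_j)-\eta\xi_{t_1+j}+\delta Z_{j+1}.$$
Let $\mathfrak E$ be the event that $z_j\in B$ for all $j\le t_2+n$.

*Step 1: comparison with the true chain.* Suppose $\|x_t-x_0\|\le\mathscr S$ for all $t\le\mathscr T$. By (8), up to and including the first exit of $z_j$ from $B$, and for $j\le t_2+n$,
$$\|z_j-x_{t_1+j}\|\le1.06A^{t_2+n}\,\delta\sum_{i\le t_2+n}\|Z_i\|.$$
Since $A^{t_2+n}\le6e^{2\iota/\alpha}$, the right side has expectation at most $14\mathscr T\eta re^{-\iota}\le\mathscr Se^{-\iota/2}$. Whenever it is at most $\mathscr S$, no exit occurs. Markov's inequality gives
$$\mathbb P\Big(\max_{t\le\mathscr T}\|x_t-x_0\|\le\mathscr S\Big)\le\mathbb P(\mathfrak E)+e^{-\iota/2}. \tag{10}$$

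*Step 2: densities and survival probabilities.* Let $p_j$ be the sub-probability density of $z_j$ on the event $\{z_0,\dots,z_{j-1}\in B\}$. Let $u_j(z)$ be the probability that the auxiliary chain, started from $z$ at time $j$, lies in $B$ at all times $j,\dots,t_2+n$. Define $\mathcal Pg=\Phi_*(\mathbf 1_Bg)*K*G_\delta$. Then
$$p_{j+1}=\mathcal Pp_j,\qquad\int(\mathcal Pg)\,u_{j+1}=\int g\,u_j,\qquad\mathbb P(\mathfrak E)=\int p_ju_j .$$
For $j\le t_2$, condition on the next $n$ noise increments and apply Lemma 11. A Gaussian $G_\sigma$ with any center gives $\mathcal X$ probability at most $\omega/\sigma$. Therefore
$$\int(\nu*G_\sigma)\,u_j\le\omega/\sigma\qquad\text{for every sub-probability measure }\nu. \tag{11}$$

*Step 3: lowering the ceiling.* Set
$$L_j=18q^j\|G_\sigma\|_2^2,\qquad m_j=\int(p_j-L_j)_+\,u_j .$$
We use the inequality $(a-L)_+\le a^2/(4L)$, valid for all real $a$. With Lemma 12, it gives $m_0\le1/8$.

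For $j<t_2$, let $\nu=\Phi_*(\mathbf 1_B\min\{p_j,L_j\})$. The map $\Phi$ is a diffeomorphism with Jacobian determinant at least $e^{-\mathsf C}$. So $\nu$ has mass at most one and density at most $e^{\mathsf C}L_j$, whence $\|\nu\|_2^2\le e^{\mathsf C}L_j$. Decompose
$$p_{j+1}=\mathcal P(p_j-L_j)_++\nu*G_\delta*G_\sigma+E,\qquad E=\nu*(K-G_\sigma)*G_\delta .$$
By (9), $\|E\|_2^2\le q^2L_j$. The first two terms are nonnegative, so
$$(p_{j+1}-L_{j+1})_+\le\mathcal P(p_j-L_j)_++\nu*G_\delta*G_\sigma+\frac{E^2}{4L_{j+1}} .$$
Integrating against $u_{j+1}$ and using (11), we obtain
$$m_{j+1}\le m_j+\omega/\sigma+q/4 .$$

*Step 4: little mass remains below the ceiling.* We have $\|G_\sigma\|_2^2\le\sigma^{-d}$, $\operatorname{vol}(B)\le(4\mathscr S)^d$ and $q^{t_2}\le e^{-\iota d/4}$. Hence
$$\mathbb P(\mathfrak E)\le m_{t_2}+L_{t_2}\operatorname{vol}(B)\le\frac18+t_2\big(5Qe^{-\iota}+e^{-\iota/4}\big)+18\big(4Qe^{-\iota/4}\big)^d\le\frac14 .$$
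Together with (10), this proves (7). ∎

*Proof of Theorem 6.* The first assertion follows from Lemmas 10 and 13. The second is Lemma 15 in Appendix C. ∎

## 6 Conclusions

Light tails and isotropic covariance do not determine whether a perturbation escapes saddle points efficiently. For Gaussian pools of radius polynomially larger than $d^{-1/2}$, the deciding comparison is between the entropy of one perturbation and the volume that one gradient step can remove. Three questions remain.

**General perturbation laws.** The capacity threshold concerns Gaussian pools and is not a lower bound for every law. Theorem 7 gives two ways around it, through sign symmetry and through a small radius. We do not have a characterization of all efficient laws.

**Dependence on the objective.** Our trap is tailored to the pool and the step size, and its curvature is of order $\ell$ in almost every direction. It does not predict failure on an objective chosen independently of the pool. The volume argument suggests that a threshold near $\eta\operatorname{tr}(\nabla^2f)_+$ may apply to flatter objectives.

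**The critical window.** We identify the leading constant of the threshold. The behavior at $\log N=(1+o(1))\mathsf C$ is open.

## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- L. Carlitz, S. Uchiyama. Bounds for exponential sums. *Duke Math. J.*, 1957.
- H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
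- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 2014.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
- S. Li, J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
- E. Lindenstrauss, P. Varjú. Random walks in the group of Euclidean isometries and self-similar measures. *Duke Math. J.*, 2016.
- J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
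- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control*, 2004.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774; *ICLR*, 2022.

## A Remaining Proofs for the Traps

### A.1 Proof of Theorem 4

We use the standard construction from BCH codes (Alon, Babai and Itai, 1986). Index the coordinates by the field $\mathbb F_d$. For each of the $N=d^k$ polynomials $P(z)=\sum_{j=1}^ke_jz^{2j-1}$ with $e_j\in\mathbb F_d$, put
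$$w_P=\frac r{\sqrt d}\big((-1)^{\operatorname{Tr}P(z)}\big)_{z\in\mathbb F_d}.$$
The perturbation is a uniformly chosen $w_P$ times a uniform sign.

The product of the coordinates in a set $S$ has nonzero mean only if $|S|$ is even and $\sum_{z\in S}z^{2j-1}=0$ for all $j\le k$. In characteristic two, all power sums of orders $0,\dots,2k$ then vanish. By the Vandermonde determinant, $S$ is empty or $|S|\ge2k+2$. This proves the independence claim.

The Carlitz–Uchiyama bound states that $|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)\sqrt d$ when $\deg P$ is odd. In the notation of the proof of Theorem 3, it follows that
$$\|g_i\|=1,\qquad|a_i|=m^{-1/2}\le\theta,\qquad|\langle g_i,g_j\rangle|\le4d^{-1/6}\le4\tau^4\quad(i\ne j).$$

Define $\phi_i$ by the formula in Lemma 9. If $U$ lies in the supports of $L$ of these functions, then for suitable signs
$$L/2\le\Big\langle U,\sum\pm g_i\Big\rangle\le2b\sqrt{L+4\tau^4L^2}.$$
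By (4), $L\le32b^2\le J$. Thus Lemma 9(a) holds.

In the proof of Lemma 9(b), the bound $\|V\|\le\tau/4$ is now deterministic. When the indices in $W$ are distinct, the cross terms change $\|W\|^2$ by at most $4\tau^4/(1-\lambda)^2\le\tau$. They change each $\langle g_i,W\rangle$ by at most $4\tau^4/(1-\lambda)\le\tau/2$. So items 1–3 hold, and the failure probability at each time is at most $J^2/N$. The rest of the proof of Theorem 3 applies unchanged. ∎

### A.2 Proof of Proposition 5

Apply Lemma 9 with $m=d-p$. Write $-\eta w_i=\kappa(a_i,g_i)$ as before, now with $a_i\in\mathbb R^p$. For a small constant $\theta'\in(0,1)$, let $D=\sum_ia_i\mathbf 1\{\|a_i\|\le\theta'\}\phi_i$. Let $\psi:\mathbb R^p\to\mathbb R^p$ be smooth, compactly supported, and equal to the identity on the ball of radius $R+\eta r$. Define
$$f(y,u)=h\big(y-\kappa D(u/\kappa)\big)+\frac\kappa\eta\big\langle\psi(y),D(u/\kappa)\big\rangle+\frac{\ell'}2\|u\|^2 .$$
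The derivatives of $D$ through order three are $O(\theta')$, uniformly in $d$. By the chain rule, the gradient and Hessian of $f$ have Lipschitz constants at most $\ell'+O(\theta')$ and $\rho/2+O(\theta')$. Thus Assumption A holds for small $\theta'$.

Set $U_0=u_0/\kappa$. For small enough $a$, Lemma 9(b) and $\|a_{i_{t-1}}\|\le\theta'$ hold for all $1\le t\le e^{ad}$ with probability at least $1-e^{-ad}$. Work on this event.

We show by induction that $u_t=\kappa U_t$ and $y_t-\kappa D(U_t)=z_t$. Both hold at time zero, because $D$ vanishes near $U_0$. If they hold at time $t$ and $\|z_t\|\le R$, then $\nabla D(U_t)=0$ and $\psi$ is the identity near $y_t$. Hence
$$\Phi(y_t,u_t)=\big(z_t-\eta\nabla h(z_t),\ \lambda u_t\big).$$
The next perturbation adds $\kappa s_t(a_{i_t},g_{i_t})$. Its first $p$ coordinates equal $\kappa D(U_{t+1})$, which completes the induction and proves the proposition. ∎

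## B Proofs for Independent Signs and Small Perturbations

We use the notation of Section 5.2 with $\alpha=1$. The additional fact needed is that the stuck region has bounded curvature. Its proof uses the classical Lyapunov–Perron splitting.

**Lemma 14 (Flatness).** *For each $z\in\mathcal X$ there is a vector $p$ with $\|p-v\|\le0.06$ such that*
$$|\langle p,z'-z\rangle|\le\|z'-z\|^2/\mathscr S+\omega\qquad\text{for all }z'\in\mathcal X.$$

*Proof.* Let $z_t,z_t'$ be the two sequences, and let $e_t=z_t'-z_t$. Then $e_{t+1}=Me_t+E_te_t$ with $\|E_t\|\le1/(20\mathscr T)$. Put $a=\sqrt A$. Let $P_-$ project onto the eigenspaces of $M$ with eigenvalue at most $a$, and let $P_+=I-P_-$. Solving forward for one component and backward for the other gives
$$P_-e_t=M^tP_-e_0+\sum_{k<t}M^{t-1-k}P_-E_ke_k,\qquad P_+e_t=M^{t-n}P_+e_n-\sum_{t\le k<n}M^{t-1-k}P_+E_ke_k .$$
Thus $W=\max_{t\le n}a^{-t}\|e_t\|$ satisfies $W\le\|e_0\|+4\mathscr Sa^{-n}+W/20$. Consequently
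$$W^2\le3\big(\|e_0\|^2+16\mathscr S^2e^{-\iota}\big).$$

Let $J_t=\nabla\Phi(z_t)$ and $p=A^{-n}J_0\cdots J_{n-1}v$. This vector does not depend on $z'$, and $\|p-v\|\le0.06$ by (8). Taylor's theorem gives $e_{t+1}=J_te_t+R_t$ with $\|R_t\|\le\eta\rho A^tW^2/2$. Unroll this recursion and take the inner product with $A^{-n}v$. Using (8) again,
$$|\langle p,e_0\rangle|\le4\mathscr Se^{-\iota}+0.53\,n\eta\rho W^2\le4\mathscr Se^{-\iota}+\frac{W^2}{48\mathscr S}\le\frac{\|e_0\|^2}{\mathscr S}+\omega. \qquad∎$$

*Proof of Theorem 7.* Condition on $\xi_1,\dots,\xi_n$, and form $\mathcal X$ with $\zeta_t=-\eta\xi_t$. Call a value of $\xi_0$ *stuck* if $\Phi(x_0)-\eta\xi_0\in\mathcal X$. By Lemma 10, it suffices to show that $\xi_0$ is stuck with probability at most $2/3$.

(a) For a stuck sign vector, let $I$ be the set of coordinates whose individual flip leaves it stuck. A flip moves $x_1$ by $2\sigma$ along a coordinate axis. Lemma 14 therefore gives $|p_i|\le2\sigma/\mathscr S+\omega/(2\sigma)$ for $i\in I$. By (6),
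$$\|p_I\|\le\frac{2\eta r}{\mathscr S}+\frac{\sqrt d\,\omega}{2\sigma}\le0.04 .$$
It follows that $\sum_{i\in I}v_i^2\le0.01$.

Now flip one coordinate of $\xi_0$, choosing coordinate $i$ with probability $v_i^2$ independently of $\xi_0$. This preserves the uniform law, and it makes any stuck vector unstuck with probability at least $0.99$. Hence $0.99\,\mathbb P(\text{stuck})\le1-\mathbb P(\text{stuck})$, so $\mathbb P(\text{stuck})<2/3$.

(b) Markov's inequality gives $\mathbb P(\|\xi_0\|>4r)\le1/8$. Fix a stuck vector $\xi^\star$ of norm at most $4r$, if one exists. By Lemma 14 and the condition on $r$, every other such vector $\xi$ satisfies
$$|\langle p,\xi-\xi^\star\rangle|\le\frac{64\eta r^2}{\mathscr S}+\frac\omega\eta\le\frac r{5\sqrt d}.$$
Since $\|p\|\ge0.94$, these vectors lie in a slab of width $r/(2\sqrt d)$. Thus $\mathbb P(\text{stuck})\le1/2+1/8<2/3$.

For the pool, each such slab has Gaussian probability at most $1/5$, and slabs have VC dimension $O(d)$. When $N\ge cd$, the Vapnik–Chervonenkis inequality shows that, with probability $1-e^{-d}$, every such slab contains at most half of the $w_i$. The same then holds after adding random signs. The second-moment condition follows from (12) below. ∎

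## C Concentration Inequalities

For a standard Gaussian $Z\in\mathbb R^k$ and $s\ge0$, we use the standard bounds
$$\mathbb P(\|Z\|\ge\sqrt k+s)\le e^{-s^2/2},\qquad\mathbb P\big(\big|\|Z\|-\sqrt k\big|\ge s\big)\le2e^{-s^2/c},\qquad\mathbb P(\|Z\|^2\ge2k)\le e^{-k/8}.$$
In particular, a Gaussian pool with $N\ge8$ satisfies
$$\mathbb P\Big(\frac1N\sum_i\|w_i\|^2>2r^2\Big)\le e^{-d}. \tag{12}$$

If $\hat g$ is uniform on the unit sphere of $\mathbb R^m$, then $\hat g_1^2$ has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$. This law is stochastically dominated by $\mathrm{Beta}(1,\frac{m-1}2)$, which gives the cap bound
$$\mathbb P(|\hat g_1|\ge a)\le(1-a^2)^{(m-1)/2},\qquad0\le a\le1.$$

**Lemma 15 (Bias of a Pool).** *If $\log N\ge(1+\alpha)\mathsf C+\iota$, a Gaussian pool satisfies (3) with probability at least $1-2e^{-d}$.*

*Proof.* Put $\bar w_i=\sqrt d\,w_i/r$ and $\kappa_0=\sqrt{\eta\ell}\,e^{-3\iota/\alpha}\ge e^{-4\iota/\alpha}$. Then
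$$\beta=\sup_\vartheta|Y(\vartheta)|\,e^{-\kappa_0^2\|\vartheta\|^2/2},\qquad Y(\vartheta)=\frac1N\sum_i\cos\langle\vartheta,\bar w_i\rangle-e^{-\|\vartheta\|^2/2}.$$
Frequencies with $\|\vartheta\|>\sqrt N/\kappa_0$ contribute at most $2/\sqrt N$. Outside the event in (12), the function $Y$ is $3\sqrt d$-Lipschitz.

Cover the remaining frequencies by an $(Nd)^{-1/2}$-net with at most $(3N\sqrt d/\kappa_0)^d$ points. At each net point, Hoeffding's inequality gives $\mathbb P(|Y|>s)\le2e^{-Ns^2/2}$. A union bound shows that, except with a further probability $e^{-d}$,
$$\beta^2\le\frac{c\,d\,(\log N+\iota/\alpha)}{N}.$$
The right side decreases in $N$. Substituting the lower bound on $N$ and using $\mathsf Ce^{-\alpha\mathsf C/2}\le1/\alpha$, we get
$$\beta^2e^{\mathsf C}\le c\,d\,(\mathsf C+\iota/\alpha)\,e^{-\alpha\mathsf C-\iota}\le\frac{c\,d\,\iota}{\alpha}\,e^{-\alpha\mathsf C/2-\iota}\le q^2. \qquad∎$$
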